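\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Nor}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\begin{document}

\title{On the accuracy of the low noise risk formula\\
for misspecified least squares over polyhedra}
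\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares estimation of a Gaussian mean over a polyhedron
that need not contain the mean. Fang and Guntuboyina showed that the
normalized misspecified and excess risks have a common limit as the noise
level $\sigma$ tends to zero, and that this fails for the ball. We ask how
small $\sigma$ must be for their formula to be accurate. For a mean drawn
from a unit Gaussian with arbitrary center, we show that the worst error
over polyhedra in $\R^n$ with at most $N$ faces has exact order
$\min\{n,\,N\sigma,\,\log N/\log(1/\sigma)\}$. For small $\sigma$, the
average gap between the two normalized risks is at most
$\log N/(4\log(1/\sigma))$, and the constant is optimal. When $N$ grows
like $\sigma^{-\alpha}$ with $\alpha$ not an integer, the largest gap tends
to $\lfloor\alpha\rfloor/4$. We also obtain bounds for the Lasso and
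nonnegative least squares that hold for every design matrix.
\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y=\theta^*+\sigma Z,\qquad Z\sim\Nor(0,I_n),
\]
and estimate $\theta^*\in\R^n$ by the Euclidean projection
$\hat\theta(Y)=\Pi_\C(Y)$ onto a closed convex set $\C$. The constrained
Lasso, nonnegative least squares and isotonic regression are of this form,
and in each of them $\C$ is a polyhedron. If $\theta^*$ may lie outside
$\C$, accuracy is measured by the \emph{misspecified risk} or the
\emph{excess risk},
\begin{align*}
M(\hat\theta,\theta^*)&\coloneqq
\E_{\theta^*}\norm{\hat\theta(Y)-\Pi_\C(\theta^*)}^2,\\
E(\hat\theta,\theta^*)&\coloneqq
\E_{\theta^*}\norm{\hat\theta(Y)-\theta^*}^2-\norm{\Pi_\C(\theta^*)-\theta^*}^2,
\end{align*}
where $\E_{\theta^*}$ is the expectation over $Z$.

Let $T$ be the tangent cone of $\C$ at $\Pi_\C(\theta^*)$, and let
$\delta(T)=\E\norm{\Pi_T(Z)}^2$ be its statistical dimension. Bellec
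\cite{bellec} proved that $M\le E\le\sigma^2\delta(T)$. For
$\theta^*\in\C$, Oymak and Hassibi \cite{oh} had shown that this bound
holds and is attained as $\sigma\downarrow0$. Fang and Guntuboyina
\cite[Theorem 3.1]{fg} found the limit for all $\theta^*$ when $\C$ is a
polyhedron:
\begin{equation}\label{eq:fg}
\lim_{\sigma\downarrow0}\frac{M(\hat\theta,\theta^*)}{\sigma^2}
=\lim_{\sigma\downarrow0}\frac{E(\hat\theta,\theta^*)}{\sigma^2}
=\delta_\C(\theta^*)\coloneqq
\delta\bigl(T\cap(\theta^*-\Pi_\C(\theta^*))^\perp\bigr).
\end{equation}
They also showed that the two risks separate when $\C$ is curved. For the
unit ball and $\norm{\theta^*}>1$, the limits are
$(n-1)/\norm{\theta^*}^2$ and $(n-1)/\norm{\theta^*}$.

At any fixed noise level, a polyhedron with enough faces behaves like a
ball. This leads to the question that we study: \emph{how low must the
noise be before a polyhedron of given complexity obeys \eqref{eq:fg}?} The
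proof in \cite{fg} confines $Y$ to a neighborhood of $\theta^*$ whose size
depends on $\C$ and $\theta^*$, and it gives no rate. In applications the
number of faces is exponential in the number of parameters, and the angles
between faces can be arbitrary. One might therefore fear that the formula
says nothing until $\sigma$ is exponentially small.

No rate can be uniform in $\theta^*$, even for the orthant
(Section~\ref{sec:fixed}). As in smoothed analysis \cite{st}, we let
\[
\theta^*\sim\Nor(\mu,I_n),\quad\text{independently of $Z$},
\]
where the center $\mu$ is arbitrary and may be far from $\C$. The unit
variance is a normalization: for covariance $\tau^2I_n$, replace $\sigma$
by $\sigma/\tau$ in all our bounds. We consider the mean absolute error of
\eqref{eq:fg} and the mean gap between the two risks,
\begin{align*}
\Err(\C,\mu,\sigma)&\coloneqq
\E\Bigl|\frac{M(\hat\theta,\theta^*)}{\sigma^2}-\delta_\C(\theta^*)\Bigr|
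+\E\Bigl|\frac{E(\hat\theta,\theta^*)}{\sigma^2}-\delta_\C(\theta^*)\Bigr|,\\
\Gap(\C,\mu,\sigma)&\coloneqq
\E\,\frac{E(\hat\theta,\theta^*)-M(\hat\theta,\theta^*)}{\sigma^2}.
\end{align*}
Clearly $0\le\Gap\le\Err$. Our main result, Theorem~\ref{thm:rate}, says
that over all centers and all polyhedra in $\R^n$ with at most $N$ faces,
\begin{equation}\label{eq:main}
\sup\Gap\ \asymp\ \sup\Err\ \asymp\
\psi(n,N,\sigma)\coloneqq
\min\Bigl\{n,\ N\sigma,\ \frac{\log N}{\log(1/\sigma)}\Bigr\}.
\end{equation}

So the fear is justified if we want the error to be $o(1)$, which in the
worst case requires $\sigma\ll1/N$. However, the formula becomes accurate
relative to the size of the problem much earlier. A polyhedron defined by
$m$ inequalities has at most $2^m$ faces, so its error is
$O(m/\log(1/\sigma))$. If $m=O(n)$, the error per coordinate is small at a
noise level that depends on neither the dimension nor the constraints. For
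the Lasso and nonnegative least squares with $p$ variables and $s$ degrees
of freedom, we replace $\log N$ by $s\log(ep/s)$. We also find the exact
constant for the gap, and show that the largest gap increases in steps of
$1/4$ as $N$ passes the powers of $1/\sigma$ (Theorem~\ref{thm:constant}).

The proofs control how much the linear space parallel to the face
containing $\Pi_\C(Y)$ moves when $Y$ is perturbed. Its dimension is the
usual estimate of the degrees of freedom \cite{mw,tt}. The closest earlier
result that we know is due to Bellec and Zhang \cite{bz}, who bound the
variance of the estimated degrees of freedom of the Lasso. Fluctuations of
the dimension do not account for the gap, which also depends on how the
space turns. Another related line of work counts the changes of face along
the Lasso path. This count can be exponential \cite{my}, and it is
polynomial if the design is randomly perturbed \cite{ls}. Here the
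constraint set is not perturbed. We know of no earlier uniform rate for
\eqref{eq:fg}.

Our key lemma bounds the gap, integrated over all noise scales, by the
entropy of the face. The idea of charging each scale to a finite entropy
through a Gaussian channel is borrowed from the measure decompositions of
Eldan \cite{eldan} and El Alaoui and Montanari \cite{em}. It applies here
because $2\Pi_\C-I$ is a piecewise isometry.

Section~\ref{sec:background} fixes notation. The main theorems are stated
and proved in Section~\ref{sec:main}. Section~\ref{sec:examples} treats
examples, and Section~\ref{sec:discussion} discusses the scope of the
results. The lemmas are proved in the appendices.

\section{Background and Notation}\label{sec:background}

Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal
constants. We write $\norm{\cdot}_\HS$ for the Hilbert--Schmidt norm.
Throughout, $\C$ is a nonempty polyhedron and $\Pi=\Pi_\C$. Faces are
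nonempty, and $\C$ counts as a face of itself.

Let $F(x)$ be the face that contains $\Pi(x)$ in its relative interior, and
let $P(x)$ be the orthogonal projection matrix onto the linear space
parallel to $F(x)$. The \emph{cell} of a face $G$ is $\{x:F(x)=G\}$. It is
the sum of the relative interior of $G$ and the normal cone at $G$. Thus
the cells are convex, they partition $\R^n$, and their closures are
$n$-dimensional polyhedra. On the cell of $G$, the map $\Pi$ is the
projection onto the affine hull of $G$. In particular,
$\delta_\C(x)=\tr P(x)=\dim F(x)$ when $x$ is interior to a cell, which is
the case for almost every $x$.

The map $t\mapsto\Pi(x+tz)$ is continuous and has derivative $P(x+tz)z$
for all but finitely many $t$. Stein's identity gives, for $t>0$,
\begin{equation}\label{eq:stein}
\E[\Pi(x+tZ)Z^\top]=t\,\E P(x+tZ),
\end{equation}
and taking traces yields
\begin{equation}\label{eq:df}
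t\,\E\dim F(x+tZ)=\int_0^t\E\norm{P(x+vZ)Z}^2\,dv.
\end{equation}

The \emph{reflection} $R(x)\coloneqq2\Pi(x)-x$ is $1$-Lipschitz. On each
cell it is an affine isometry, because $2P(x)-I$ is orthogonal. We measure
its failure to be a global isometry by
\begin{equation}\label{eq:D}
D(x,y)\coloneqq\tfrac14\bigl(\norm{x-y}^2-\norm{R(x)-R(y)}^2\bigr)
=\inner{\Pi(x)-\Pi(y),x-y}-\norm{\Pi(x)-\Pi(y)}^2,
\end{equation}
and we define the \emph{defect}
$\Def(\C,\mu,\sigma)\coloneqq\sigma^{-2}\,\E D(\theta^*,Y)$. Note that
$0\le D(x,y)\le\norm{x-y}^2/4$.

Under Cartesian products, $\Gap$ and $\Def$ add and the numbers of faces
multiply. Factors $\R$ and $\{0\}$ change none of $\Err$, $\Gap$, $\Def$
and the number of faces. After a rigid motion and the removal of such
factors, $\C$ is full-dimensional and has a vertex. At least $2^n$ faces
contain that vertex, since a simplex has the fewest faces among polytopes
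of a given dimension. In upper bounds for polyhedra with at most $N$ faces,
we may therefore assume that
\begin{equation}\label{eq:reduce}
n\le\log_2N.
\end{equation}

For $r>0$ and a standard Gaussian vector $\xi$, let $H_r$ be the Shannon
entropy of the random face $F(\mu+r\xi)$, so that $H_r\le\log N$. Put
\[
d_r\coloneqq\E\dim F(\mu+r\xi),\qquad
b_r\coloneqq\E\norm{P(\mu+r\xi)\xi}^2.
\]
Both lie in $[0,n]$, and $rd_r=\int_0^rb_t\,dt$ by \eqref{eq:df}. We use
two measures of the instability of the face:
\[
\Lambda(\sigma)\coloneqq\E\norm{P(\theta^*+\sigma Z)-P(\theta^*)}_\HS^2,
\qquad
\Delta_r(u)\coloneqq\E\norm{P(\mu+r\xi)-P(\mu+r\xi_u)}_\HS^2.
\]
Here $u\in[0,1]$, and $(\xi,\xi_u)$ is a jointly Gaussian pair of standard
Gaussian vectors with $\E\xi\xi_u^\top=(1-u)I_n$.

Finally, write $\mmse(U\mid W)=\E\norm{U-\E[U\mid W]}^2$. We use the
identity of Guo, Shamai and Verd\'u \cite{gsv}: if $\E\norm U^2<\infty$ and
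$W_t=\sqrt t\,U+\zeta$ with $\zeta$ an independent standard Gaussian
vector, then the mutual information satisfies
\begin{equation}\label{eq:immse}
I(U;W_t)=\frac12\int_0^t\mmse(U\mid W_v)\,dv.
\end{equation}

\section{Main theorems: the rate of the low noise limit}\label{sec:main}

In what follows, $\sigma_0>0$ is a sufficiently small universal constant.

\begin{theorem}[Worst-case rate]\label{thm:rate}
Let $n\ge2$ and $N\ge2$ be integers. For every polyhedron
$\C\subseteq\R^n$ with at most $N$ faces, every $\mu\in\R^n$ and every
$\sigma\le1/2$,
\[
\Err(\C,\mu,\sigma)\lesssim\psi(n,N,\sigma).
\]
Conversely, for every $\sigma\le\sigma_0$ there are such a polyhedron and a
center $\mu$ with $\Gap(\C,\mu,\sigma)\gtrsim\psi(n,N,\sigma)$.
\end{theorem}

All three terms in \eqref{eq:main} are needed. The rate is $N\sigma$ for
$N\le1/\sigma$, it is $\log N/\log(1/\sigma)$ for
$1/\sigma\le N\le\sigma^{-n}$, and it is $n$ for larger $N$. In the middle
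range, $Y$ and $\theta^*$ may lie in different cells with probability close
to one.

For the gap we can identify the constant. Let $\Gamma(N,\sigma)$ be the
supremum of $\Gap(\C,\mu,\sigma)$ over all dimensions, all centers and all
polyhedra with at most $N$ faces.

\begin{theorem}[Largest gap between the two risks]\label{thm:constant}
For all $N\ge1$ and $\sigma\le\sigma_0$,
\begin{equation}\label{eq:quarter}
\Gamma(N,\sigma)\le\frac{\log N}{4\log(1/\sigma)}.
\end{equation}
Now let $\sigma\downarrow0$, let $N$ depend on $\sigma$, and suppose that
$\log N/\log(1/\sigma)\to\alpha\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\alpha=\infty$, the ratio of the two sides of
\eqref{eq:quarter} tends to one.
\item[(ii)] If $\alpha$ is finite and not an integer, then
$\Gamma(N,\sigma)\to\lfloor\alpha\rfloor/4$.
\end{enumerate}
\end{theorem}

The ball explains the number $1/4$. Each of its $n-1$ curved directions
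contributes $\norm{\theta^*}^{-1}-\norm{\theta^*}^{-2}$ to the limiting
gap, and the maximum of this expression is $1/4$. A polygon needs about
$1/\sigma$ faces to imitate one curved direction at resolution $\sigma$,
so a product of $k$ polygons needs about $\sigma^{-k}$. The theorem says
that no polyhedron, in any dimension, does asymptotically better than such
a product.

\subsection{Proof of Theorem \ref{thm:rate}}

We use four lemmas. The first three are proved in
Appendix~\ref{app:upper}, and the fourth in Appendix~\ref{app:lower}.

The first lemma carries the main idea. Imagine observing $\theta^*$ with
increasing precision. Once the face is known, $R(\theta^*)$ is exactly as
hard to estimate as $\theta^*$. So whenever $R(\theta^*)$ is easier to
estimate than $\theta^*$, the observations are still revealing information
about the face, and the total information available is its entropy.

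\begin{lemma}[Key lemma]\label{lem:key}
The function $\Delta_r$ is nondecreasing and concave, and
\begin{equation}\label{eq:area}
\E D(\mu+r\xi,\mu+r\xi_u)=r^2\int_0^u\Delta_r(v)\,dv,
\qquad
\int_0^1\Bigl(\int_0^u\Delta_r(v)\,dv\Bigr)\frac{du}{u^2}\le H_r.
\end{equation}
Consequently, for $0<u<1$,
\begin{equation}\label{eq:key}
\frac{\Delta_r(u)}2\le\frac1u\int_0^u\Delta_r(v)\,dv\le\frac{H_r}{\log(1/u)}.
\end{equation}
\end{lemma}

When there are few faces, a planar argument gives a better bound.

\begin{lemma}[Few faces]\label{lem:few}
If $\C$ has at most $N$ faces, then $\Delta_r(u)\le N\sqrt u$.
\end{lemma}

The next lemma connects these quantities to the risks. Some care is needed
because $Y$ has a larger variance than $\theta^*$, so that in high
dimensions their laws are almost mutually singular.

\begin{lemma}[From risks to faces]\label{lem:risk}
Let $\sigma\le1$ and $r=\sqrt{1+\sigma^2}$. Then
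\begin{align}
\Err&\le5\sup_{0<\sigma'\le\sigma}\Lambda(\sigma'),\label{eq:err}\\
\Lambda(\sigma)&\le4\Delta_1(\sigma^2)+4\Delta_r(\sigma^2)
+\sigma^2\Bigl(d_1+\sup_{1\le t\le r}b_t\Bigr),\label{eq:transfer}\\
|\Gap-\Def|&\le n\sigma^2/2,\label{eq:gapdef}\\
\Def&\le\frac1{\sigma^2}\int_0^{\sigma^2/2}\Delta_1(v)\,dv
+\frac{n\sigma}2.\label{eq:def}
\end{align}
\end{lemma}

\begin{lemma}[Planar examples]\label{lem:planar}
\begin{enumerate}
\item[(a)] For $N\ge2$ and $\sigma\le1$, some polyhedron in $\R^2$ with at
most $N$ faces has $\Def\gtrsim\min\{1,N\sigma\}$ for a suitable center.
\item[(b)] For each $\epsilon\in(0,1)$ there is $B_\epsilon>1$ such that,
for every $\sigma\le1$, some polygon with at most $B_\epsilon/\sigma$ faces
has $\Def\ge1/4-\epsilon$ for a suitable center.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
A difference of two orthogonal projections has eigenvalues in $[-1,1]$.
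Hence $\Lambda\le n$, and $\Err\le5n$ by \eqref{eq:err}. For the other two
terms assume \eqref{eq:reduce}. By \eqref{eq:transfer}, \eqref{eq:key} and
Lemma~\ref{lem:few}, every $\sigma'\le\sigma$ satisfies
\[
\Lambda(\sigma')\le
8\min\Bigl\{N\sigma,\frac{\log N}{\log(1/\sigma)}\Bigr\}+2\sigma^2\log_2N.
\]
The last term is at most a constant times the minimum, so \eqref{eq:err}
gives the upper bound.

For the lower bound, suppose first that $N<\sigma^{-2}$. Then
$\psi\le\min\{2,N\sigma\}$. For $\sigma\le\sigma_0$,
Lemma~\ref{lem:planar}(a) and \eqref{eq:gapdef} give a planar example with
$\Gap\ge\Def-\sigma^2\gtrsim\min\{1,N\sigma\}$. If $N\ge\sigma^{-2}$, take
the product of
\[
k=\min\Bigl\{\lfloor n/2\rfloor,\
\Bigl\lfloor\frac{\log N}{\log(B_{1/8}/\sigma)}\Bigr\rfloor\Bigr\}
\]
copies of the polygon in Lemma~\ref{lem:planar}(b). It has at most $N$
faces and $\Gap\ge k(1/8-\sigma^2)$. Moreover $k\gtrsim\psi$ if
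$\sigma_0\le1/B_{1/8}$. In both cases we embed the example in $\R^n$ by
adding factors $\{0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:constant}}

The integer part comes from the following lemma, proved in
Appendix~\ref{app:upper}. It expresses the fact that $\sigma^{-\beta}$
cells are too few for a typical cell to be thin in more than
$\lfloor\beta\rfloor$ directions.

\begin{lemma}[Thin directions]\label{lem:thin}
Fix an integer $k\ge0$ and $0<\beta<k+1$. As $\sigma\downarrow0$, we have
$\Gamma(N,\sigma)\le k/4+o(1)$ uniformly in $N\le\sigma^{-\beta}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Assume \eqref{eq:reduce} and put $L=\log(1/\sigma)$. By \eqref{eq:gapdef},
\eqref{eq:def} and \eqref{eq:key},
\[
\Gap\le\frac{\log N}{2\log(2/\sigma^2)}+n\sigma
\le\Bigl(\frac1{4L+2\log2}+\frac{e^{-L}}{\log2}\Bigr)\log N.
\]
The bracket is at most $1/(4L)$ for large $L$, which proves
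\eqref{eq:quarter}. Products of the polygons in Lemma~\ref{lem:planar}(b)
give, for each $\epsilon\in(0,1)$,
\[
\Gamma(N,\sigma)\ge
\Bigl\lfloor\frac{\log N}{L+\log B_\epsilon}\Bigr\rfloor
\Bigl(\frac14-\epsilon-\sigma^2\Bigr).
\]
Letting $\sigma\downarrow0$ and then $\epsilon\downarrow0$ proves (i) and
the lower bound in (ii). The upper bound in (ii) is Lemma~\ref{lem:thin}
with $k=\lfloor\alpha\rfloor$ and $\alpha<\beta<k+1$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Nonnegative orthant}

For $\C=\R^n_+$, both risks and their limit are sums over the coordinates.
A half-line has two faces, so Theorem~\ref{thm:rate} applied to each
coordinate gives $\Err\lesssim n\sigma$. The orthant corresponds to
nonnegative least squares with an orthogonal design. The next result shows
that for other $n\times n$ designs the error can be as large as
$n/\log(1/\sigma)$, and no larger.

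\subsection{Consequences for the Lasso and nonnegative least squares}

Let $X\in\R^{n\times p}$ and $a>0$ be arbitrary, and let $\C$ be one of
\begin{equation}\label{eq:sets}
\{X\beta:\norm\beta_1\le a\},\qquad\{X\beta:\beta\in\R^p_+\}.
\end{equation}
The second family includes isotonic and convex regression on the line, with
$p\le n+2$. These estimators often have far fewer than $p$ degrees of
freedom. The key lemma adapts to this, because it involves only the entropy
of the face.

\begin{proposition}[Arbitrary designs]\label{prop:lasso}
Let $1\le s\le p$ be integers, let $\sigma\le1/2$, and put
\[
\kappa\coloneqq s\min\Bigl\{1,\frac{\log(ep/s)}{\log(1/\sigma)}\Bigr\}.
\]
\begin{enumerate}
\item[(a)] If $\C$ is as in \eqref{eq:sets} and $\E\dim F(Y)\le s$, then
$\Err\lesssim\kappa$ and $\Lambda(\sigma)\lesssim\kappa$.
\item[(b)] If $\sigma\le\sigma_0$ and $\kappa\ge45$, there are
$X\in\R^{s\times p}$ and $\mu\in\R^s$ for which nonnegative least squares
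has $\Gap\gtrsim\kappa$.
\end{enumerate}
\end{proposition}

In (b) we have $\dim F(Y)\le s$ automatically. Thus, for $\eta$ between
$1/s$ and a small constant, the noise level needed to guarantee
$\Err\le\eta s$ for all nonnegative least squares problems is
$(s/(ep))^{\Theta(1/\eta)}$. Part (b) is proved in
Appendix~\ref{app:lower}.

\begin{proof}[Proof of (a)]
Let $r=\sqrt{1+\sigma^2}$ and $t\in[1,r]$. Since $td_t$ is nondecreasing
and $d_r\le s$, we have $d_t\le2s$. Every $k$-dimensional face is the
intersection of $\C$ with the affine hull of $k+1$ of the points
$0,\pm aX_1,\dots,\pm aX_p$, where $X_j$ is the $j$th column. Hence
$\sum_Gx^{\dim G+1}\le(1+x)^{2p+1}$ for $x>0$, the sum being over all
faces. Gibbs' inequality with $x=s/p$ gives
\[
H_t\le\log\sum_Gx^{\dim G+1}+(d_t+1)\log(1/x)\le3s\log(ep/s).
\]
We bound $b_t$ by a selection argument of the kind used in \cite{bz}. Let
$p_G$ be the probability that $F(\mu+t\xi)=G$, and let $P_G$ be the
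corresponding projection matrix. By Jensen's inequality,
\[
\tfrac14\E\bigl[\norm{P_G\xi}^2\bigm|F(\mu+t\xi)=G\bigr]
\le\log\frac{\E e^{\norm{P_G\xi}^2/4}}{p_G}
=\frac{\log2}2\dim G+\log\frac1{p_G}.
\]
Averaging over $G$ yields $b_t\le2d_t+4H_t$. Now \eqref{eq:transfer} and
\eqref{eq:key} give $\Lambda(\sigma')\lesssim s\log(ep/s)/\log(1/\sigma)$
for all $\sigma'\le\sigma$. Also $\Lambda(\sigma')\le4s$, because
$\norm{P-P'}_\HS^2\le\tr P+\tr P'$ for orthogonal projections. It remains
to apply \eqref{eq:err}.
\end{proof}

\section{Further discussion}\label{sec:discussion}

\subsection{Averaging over the mean}\label{sec:fixed}

For $\C=\R^n_+$ and $\theta^*=-\sigma(1,\dots,1)$, the normalized gap
equals $2n\,\E(Z_1-1)_+$ for every $\sigma$. Some averaging over $\theta^*$
is therefore necessary. Since the absolute values in $\Err$ are inside the
expectation, Markov's inequality turns our upper bounds into statements
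about individual means. For example, outside a set of $\theta^*$ of
probability $\eta$, both normalized risks are within $O(\psi/\eta)$ of
$\delta_\C(\theta^*)$. The upper bounds in the two theorems are uniform in
$\mu$, so they also hold when $\theta^*$ has any law of the form
$\nu*\Nor(0,I_n)$.

\subsection{Stability of the selected subspace}

The bound on $\Lambda$ has an interpretation that involves no prior. Regard
$W\sim\Nor(\mu,I_n)$ as the data and $W+\sigma Z$ as a perturbed copy, such
as the mean of a large subsample. With $P=P(W)$ and $P'=P(W+\sigma Z)$,
\[
\norm{P-P'}_\HS^2=\tr\bigl(P'(I-P)\bigr)+\tr\bigl(P(I-P')\bigr).
\]
The two terms count the dimensions gained and lost, in the sense in which
Taeb, Shah and Chandrasekaran \cite{tsc} count false discoveries. By
Proposition~\ref{prop:lasso}(a), their expected sum is
$O(s\log(ep/s)/\log(1/\sigma))$ for every design and every fixed mean.

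\subsection{Other noise distributions}

The limit \eqref{eq:fg} holds for all centered noise with finite variance,
whereas our arguments use Gaussian noise in an essential way. A rate for
general noise would have to depend on its tails. Indeed, mixing $Z$ with an
atom at zero and rescaling preserves the covariance, but changes the
effective value of $\sigma$. We have not determined this dependence. We
have also not determined the behavior of $\Gamma$ inside the transition
windows at integer values of $\alpha$.

\appendix

\section{Proofs of the upper bound lemmas in Section \ref{sec:main}}
\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By scaling we may take $r=1$. Let $f(\xi)=R(\mu+\xi)$. Write
$f=\sum_{k\ge0}f_k$ for its Hermite decomposition by degree, and put
$w_k=\E\norm{f_k(\xi)}^2$. Since $f$ is Lipschitz, the component of
$\nabla f=2P-I$ of degree $k-1$ is $\nabla f_k$, which has squared $L^2$
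norm $kw_k$. As $\nabla f$ is an orthogonal matrix, $\sum_kkw_k=n$.
Mehler's formula gives
\begin{align*}
4\Delta_1(u)&=2\sum_{k\ge1}kw_k\bigl(1-(1-u)^{k-1}\bigr),\\
4\,\E D(\mu+\xi,\mu+\xi_u)&=2nu-2\sum_{k\ge1}w_k\bigl(1-(1-u)^k\bigr).
\end{align*}
The first expression is nondecreasing and concave and vanishes at $u=0$.
The second is its integral from $0$ to $u$. This proves the identity in
\eqref{eq:area}.

Let $W_t=\sqrt t\,\xi+\zeta$ as in \eqref{eq:immse}, let $F=F(\mu+\xi)$,
and put $u=1/(1+t)$. The vector $\xi$ and a conditionally independent copy
of it given $W_t$ have the law of $(\xi,\xi_u)$. Hence
\[
\int_0^u\Delta_1(v)\,dv=\E D(\mu+\xi,\mu+\xi_u)
=\tfrac12\bigl[\mmse(\xi\mid W_t)-\mmse(f(\xi)\mid W_t)\bigr].
\]
Given $F$, the vector $f(\xi)$ is the image of $\xi$ under a fixed affine
isometry. Therefore
\[
\mmse(f(\xi)\mid W_t)\ge\mmse(f(\xi)\mid W_t,F)=\mmse(\xi\mid W_t,F).
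\]
Apply \eqref{eq:immse} to the law of $\xi$ and to each of its conditional
laws given $F$. Since $F$ is a function of $\xi$, the chain rule gives, for
every $t_0>0$,
\[
\int_0^{t_0}\int_0^{1/(1+t)}\Delta_1(v)\,dv\,dt
\le I(\xi;W_{t_0})-I(\xi;W_{t_0}\mid F)=I(F;W_{t_0})\le H_1.
\]
Letting $t_0\to\infty$ and substituting $u=1/(1+t)$ proves the inequality
in \eqref{eq:area}.

Finally, $A(u)=u^{-1}\int_0^u\Delta_1(v)\,dv$ is nondecreasing, so
$A(u)\log(1/u)\le\int_u^1A(v)\,dv/v\le H_1$. Concavity gives
$A(u)\ge\Delta_1(u)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:few}]
Adding a factor $\R$ if necessary, assume $n\ge2$. Let $\xi,\zeta$ be
independent standard Gaussian vectors, and consider the stationary process
$V_t=\mu+r(\xi\cos t+\zeta\sin t)$. Call a hyperplane a \emph{wall} if it
contains a facet of the closure of a cell. There are finitely many walls.

Almost surely, $V$ traces a nondegenerate ellipse, $V_0$ lies on no wall,
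and the ellipse avoids the intersection of any two distinct walls. To check
the last claim, write a nonempty such intersection as $\{x:Ux=c\}$, with
$U\in\R^{2\times n}$ of rank two. The ellipse meets it only if
$\norm{[U\xi,U\zeta]^{-1}(c-U\mu)}=r$, which has probability zero.

The walls thus cut the ellipse into finitely many open arcs, each lying in
one cell. Near a cut point there is a single wall, and $\Pi$ is affine on
either side of it. By continuity of $\Pi$, the two linear parts agree on
all directions parallel to the wall. Each jump of $P(V_t)$ therefore has
rank at most one, and hence nuclear norm at most one.

List the cells of the successive arcs for $t\in[0,2\pi)$, deleting
immediate repetitions. This word has no subsequence $A,A',A,A'$ with
$A\ne A'$. Otherwise two chords would cross, and by convexity the crossing
point would lie in both cells. A word on $N$ letters with no immediate
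repetition and no such subsequence has length at most $2N-1$ \cite{ds}. By
stationarity, the expected number of jumps in $[0,\phi]$ is at most
$N\phi/\pi$.

For a difference of orthogonal projections, the squared Hilbert--Schmidt
norm is at most the nuclear norm. Taking $\phi=\arccos(1-u)\le\pi\sqrt u$,
we get $\Delta_r(u)=\E\norm{P(V_\phi)-P(V_0)}_\HS^2\le N\sqrt u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
\emph{Proof of \eqref{eq:err}.}
Fix $\theta^*$ in the interior of a cell. Write $P=P(\theta^*)$ and
$Y_t=\theta^*+t\sigma Z$, and put
\[
m(t)=\E_{\theta^*}\tr P(Y_t),\qquad
\lambda(t)=\E_{\theta^*}\norm{P(Y_t)-P}_\HS^2.
\]
Orthogonal projections satisfy $\tr(PP')\le\min\{\tr P,\tr P'\}$, and so
$|\tr P-\tr P'|\le\norm{P-P'}_\HS^2$. Hence
$|m(t)-\delta_\C(\theta^*)|\le\lambda(t)$.

The residual $Y_t-\Pi(Y_t)$ is orthogonal to the range of $P(Y_t)$. Thus
$\norm{\Pi(Y_t)-\theta^*}^2$ has derivative $2t\sigma^2\norm{P(Y_t)Z}^2$ in
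$t$. By \eqref{eq:df} and integration by parts,
\begin{equation}\label{eq:E}
\frac{E(\hat\theta,\theta^*)}{\sigma^2}
=\int_0^12t\,(t\,m(t))'\,dt=2m(1)-\int_0^12t\,m(t)\,dt.
\end{equation}
This is within $2\lambda(1)+\int_0^12t\lambda(t)\,dt$ of
$\delta_\C(\theta^*)$. Next, \eqref{eq:stein} and \eqref{eq:D} give
\begin{equation}\label{eq:M}
\frac{M(\hat\theta,\theta^*)}{\sigma^2}
=m(1)-\frac{\E_{\theta^*}D(\theta^*,Y)}{\sigma^2}\le m(1).
\end{equation}
Expanding $\E_{\theta^*}\norm{\Pi(Y)-\Pi(\theta^*)-\sigma PZ}^2\ge0$ and
using \eqref{eq:stein} again,
\[
\frac{M(\hat\theta,\theta^*)}{\sigma^2}
\ge2\,\E_{\theta^*}\tr(PP(Y))-\tr P=m(1)-\lambda(1).
\]
So $M/\sigma^2$ is within $2\lambda(1)$ of $\delta_\C(\theta^*)$. The
average of $\lambda(t)$ over $\theta^*$ is $\Lambda(t\sigma)$, and
\eqref{eq:err} follows.

\emph{Proof of \eqref{eq:gapdef}.}
Subtract \eqref{eq:M} from \eqref{eq:E} and average over $\theta^*$ to get
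\[
\Gap-\Def=\int_0^12t\bigl(d_r-d_{\sqrt{1+t^2\sigma^2}}\bigr)\,dt.
\]
The function $t\mapsto d_t$ has derivative $(b_t-d_t)/t$ almost everywhere
and is $n$-Lipschitz on $[1,r]$. Since $r-1\le\sigma^2/2$, the claim
follows.

\emph{Proof of \eqref{eq:transfer}.}
Put $\xi=\theta^*-\mu$, $\xi'=(\xi+\sigma Z)/r$ and $\theta'=\mu+\xi'$.
Then $Y=\mu+r\xi'$, and $(\xi,\xi')$ has the law of $(\xi,\xi_u)$ with
$u=1-1/r\le\sigma^2/2$. Let $J=\E[P(Y)\mid\xi]$ and
$J'=\E[P(\theta')\mid\xi]$, and decompose
\[
P(Y)-P(\theta^*)=[P(Y)-J]+[J-J'/r]+[J'-P(\theta^*)]/r-uP(\theta^*).
\]
We bound the mean squared Hilbert--Schmidt norm of each term. For the
first, comparison with a conditionally independent copy of $Y$ gives
$\Delta_r(1-r^{-2})/2\le\Delta_r(\sigma^2)$. For the third, Jensen's
inequality gives at most $\Delta_1(u)\le\Delta_1(\sigma^2)$. The fourth
contributes $u^2d_1\le\sigma^2d_1/4$. For the second, \eqref{eq:stein}
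shows that
\[
\sigma(J-J'/r)=\E\bigl[(\Pi(Y)-\Pi(\theta'))Z^\top\bigm|\xi\bigr].
\]
The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality
yields
\[
\E\norm{J-J'/r}_\HS^2
\le\frac{\E\norm{\Pi(Y)-\Pi(\theta')}^2}{\sigma^2}
=\frac1{\sigma^2}\E\norm*{\int_1^rP(\mu+t\xi')\xi'\,dt}^2
\le\frac{\sigma^2}4\sup_{1\le t\le r}b_t.
\]
Adding the four bounds and multiplying by four proves \eqref{eq:transfer}.

\emph{Proof of \eqref{eq:def}.}
The $L^2$ norms of $Y-\theta^*$ and $\theta'-\theta^*$ are at most
$\sigma\sqrt n$, and that of $Y-\theta'$ is at most $\sigma^2\sqrt n/2$.
Every $1$-Lipschitz map $f$ therefore satisfies
\[
\bigl|\E\norm{f(Y)-f(\theta^*)}^2-\E\norm{f(\theta')-f(\theta^*)}^2\bigr|
\le n\sigma^3.
\]
Applying this to the identity and to $R$ gives
$\E D(\theta^*,Y)\le\E D(\theta^*,\theta')+n\sigma^3/2$. Now use the
identity in \eqref{eq:area} and $u\le\sigma^2/2$.
\end{proof}

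\begin{proof}[Proof of Lemma \ref{lem:thin}]
Translate so that $\mu=0$, and put $L=\log(1/\sigma)$. By \eqref{eq:reduce}
we may assume $n=O(L)$, so by \eqref{eq:gapdef} it suffices to bound
$\Def$. Since $\Def\le n/4$, we may also assume $n>k$. Fix $\gamma>0$ with
$(k+1)(1-2\gamma)>\beta$, and set $a=\sigma^{1-2\gamma}$ and
$\eta=\sigma^\gamma$.

Intersect the closure of each cell with the ball of radius $L^2$ about the
origin, and discard the intersections with empty interior. For each
remaining body $A$, John's theorem gives a point $x_A$ and a centered
ellipsoid $\mathcal E$ with
$x_A+\mathcal E\subseteq A\subseteq x_A+n\mathcal E$. Call $A$ \emph{thin}
if $\mathcal E$ has at least $k+1$ semiaxes shorter than $a$. A thin body
has Gaussian measure at most $(na)^{k+1}$.

If $A$ is not thin, there is a subspace $U$ of codimension $k$ such that
$x_A+w\in A$ for all $w\in U$ with $\norm w\le a$. Let
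$A'=(1-\eta)A+\eta x_A\subseteq A$. By convexity,
\begin{equation}\label{eq:room}
x+w\in A\qquad\text{for all $x\in A'$ and $w\in U$ with $\norm w\le\eta a$.}
\end{equation}
For $x\in A$ we have $\norm{(1-\eta)x+\eta x_A}^2\le\norm x^2+\eta L^4$. So
the Gaussian measure of $A'$ is at least $(1-\eta)^ne^{-\eta L^4/2}$ times
that of $A$. Hence $\theta^*$ lies in none of the sets $A'$ with
probability at most
\[
n/L^4+N(na)^{k+1}+\eta(n+L^4)=o(1/L).
\]
This event depends only on $\theta^*$, so it contributes $o(n/L)=o(1)$ to
$\Def$.

Now fix $\theta^*\in A'$. Let $Z_U$ be the projection of $Z$ onto $U$, and
put $w=\eta aZ_U/\norm{Z_U}$ and $v=R(Y)-R(\theta^*)$. By \eqref{eq:room},
the vector $w'=R(\theta^*+w)-R(\theta^*)$ has norm $\eta a$. Since $R$ is
$1$-Lipschitz, $\norm{v-w'}^2\le\norm{\sigma Z-w}^2$. Expanding both sides
gives
\[
2\eta a\norm v\ge2\inner{v,w'}\ge2\sigma\eta a\norm{Z_U}-\sigma^2\norm Z^2,
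\]
that is, $\norm v/\sigma\ge\norm{Z_U}-\sigma^\gamma\norm Z^2/2$. It follows
that $\norm v^2/\sigma^2\ge\norm{Z_U}^2-\sigma^\gamma\norm Z^3$, and so
\[
\frac{4\,\E_{\theta^*}D(\theta^*,Y)}{\sigma^2}
\le\E\norm{Z-Z_U}^2+\sigma^\gamma\E\norm Z^3=k+o(1).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Both constructions reduce to one-dimensional computations. Let
$Q\subseteq\R\times\R^m$ be a polytope and let $a\in\R^m$. Define
\[
g(x)=\min\{\inner{a,y}:(x,y)\in Q\},\qquad
\pi(x)=\argmin_{x'}\bigl\{\tfrac12(x-x')^2+g(x')\bigr\},
\]
where the minimum of the empty set is $+\infty$. Put $\rho(x)=2\pi(x)-x$
and
\[
D_\rho(x,x')=\tfrac14\bigl[(x-x')^2-(\rho(x)-\rho(x'))^2\bigr].
\]
In this appendix, $\xi$ and $z$ are independent standard normal scalars.

\begin{lemma}[Flattening]\label{lem:flat}
Let $Q_\eta=\{(x,\eta y):(x,y)\in Q\}$ and $\mu_\eta=(0,-a/\eta)$. Then
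$D_\rho\ge0$ and
\[
\lim_{\eta\downarrow0}\Def(Q_\eta,\mu_\eta,\sigma)
=\Def(\rho)\coloneqq\sigma^{-2}\,\E D_\rho(\xi,\xi+\sigma z).
\]
\end{lemma}

\begin{proof}
The projection of $\mu_\eta+(x,w)$ onto $Q_\eta$ is $(x',\eta y)$, where
$(x',y)\in Q$ minimizes
\[
\tfrac12(x-x')^2+\inner{a,y}-\eta\inner{w,y}+\tfrac12\eta^2\norm y^2.
\]
The last two terms tend to zero uniformly on the compact set $Q$, and every
minimizer of the sum of the first two has $x'=\pi(x)$. The projection
therefore tends to $(\pi(x),0)$. By the second expression in \eqref{eq:D},
$D$ converges pointwise to $D_\rho$, which is thus nonnegative. Dominated
convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:planar}]
For $h>0$ and an integer $q\ge1$, take $a=1$ and
\[
Q=\conv\{(jh,(jh)^2/2):j=-q,\dots,q\}.
\]
This polygon has $4q+3$ faces, and so does each $Q_\eta$. The function $g$
has slope $(j+\frac12)h$ on $[jh,(j+1)h]$. Hence $\pi(x)=jh$ when
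$|x-2jh|\le h/2$ and $|j|\le q$, and $\pi$ has slope one between these
intervals. On $[-2qh,2qh]$, therefore, $|\rho|\le h/2$, and $\rho$ has
alternating slopes $\pm1$ with $4q$ kinks spaced $h$ apart.

(a) Suppose $N\ge7$, and take
$q=\min\{\lfloor(N-3)/4\rfloor,\lfloor1/\sigma\rfloor\}$ and
$h=1/q\ge\sigma$. For each kink $c\in(-2,2)$, consider the event
\[
\xi\in[c-\sigma/2,c-\sigma/4],\qquad z\in[3/4,1].
\]
On this event, $c$ is the only kink between $\xi$ and $\xi+\sigma z$, and
\[
D_\rho(\xi,\xi+\sigma z)=(c-\xi)(\xi+\sigma z-c)\ge\sigma^2/16.
\]
The events are disjoint, and each has probability $\gtrsim\sigma$. Thus
$\Def(\rho)\gtrsim q\sigma\gtrsim\min\{1,N\sigma\}$, and
Lemma~\ref{lem:flat} applies. For $2\le N\le6$, take $\C=\R_+\times\R$ and
$\mu=0$. The same computation with $\rho(x)=|x|$ gives
$\Def\gtrsim\sigma$.

(b) Choose $A$ with $\E[z^2\mathbf1\{|\xi|+|z|\le2A\}]\ge1-\epsilon$. Take
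$h=\sigma\sqrt\epsilon$ and $q=\lceil A/h\rceil$, so that
$4q+3\le B_\epsilon/\sigma$ for a suitable $B_\epsilon$. For
$x,x'\in[-2A,2A]$ we have $4D_\rho(x,x')\ge(x-x')^2-h^2$. Hence
$\Def(\rho)\ge(1-2\epsilon)/4>1/4-\epsilon$, and Lemma~\ref{lem:flat}
applies again.
\end{proof}

For Proposition~\ref{prop:lasso}(b) we need a fine approximation of a
parabola that uses few inequalities and few variables. We use repeated
folding, an idea due to Ben-Tal and Nemirovski \cite{bn} for the disc; see
also Yarotsky \cite{yar} for the parabola and the deformed products of
Amenta and Ziegler \cite{az}. To save variables, each of our steps folds an
interval into $q$ pieces.

\begin{proof}[Proof of Proposition \ref{prop:lasso}(b)]
\emph{One curved direction.}
Fix integers $q\ge2$ and $l\ge1$ with $h\coloneqq q^{-l}\le\sigma^2$. For
$1\le j\le l$, let $T_j(x)\in[0,q^{-j}]$ be the distance from $x$ to
$2q^{-j}\mathbb Z$, and let
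\[
K_j=\conv\bigl\{\bigl(x,\ T_j(x),\ \tfrac12(x^2-T_j(x)^2)\bigr):
0\le x\le q^{1-j}\bigr\}\subseteq\R^3.
\]
The curve in this definition is affine on each of $q$ intervals of length
$q^{-j}$. So $K_j$ is a polytope of dimension two or three with at most
$q+1$ vertices. By Euler's formula it can be described by at most $3q$
inequalities.

Each point $(x,t,y)\in K_j$ is the mean of the curve evaluated at some
random variable $U$. Since $T_j$ is $1$-Lipschitz,
\begin{equation}\label{eq:fold}
2y=x^2-t^2+\Var U-\Var T_j(U)\ge x^2-t^2.
\end{equation}
Let $Q\subseteq\R^{2l+1}$ be the polytope of all
$(x_0,\dots,x_l,y_1,\dots,y_l)$ with $(x_{j-1},x_j,y_j)\in K_j$ for each
$j$. It is described by at most $3ql$ inequalities. Let $g(x_0)$ be the
minimum of $\sum_jy_j$ over $Q$ for given $x_0\in[0,1]$.

Summing \eqref{eq:fold} gives $2\sum_jy_j\ge x_0^2-x_l^2\ge x_0^2-h^2$.
Choosing every triple on its curve gives $2\sum_jy_j\le x_0^2$. Thus
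$0\le x^2/2-g(x)\le h^2/2$ on $[0,1]$. Since
$\frac12(x-x')^2+\frac12x'^2=(x'-x/2)^2+x^2/4$, it follows that
$(\pi(x)-x/2)^2\le h^2/2$ for $x\in[0,2]$. So $|\rho|\le\sqrt2h$ on
$[0,2]$, and for $\sigma\le\sigma_0$,
\[
\Def(\rho)\ge\tfrac14\E\bigl[z^2\mathbf1\{\xi,z\in[0,1]\}\bigr]-2\sigma^2
\gtrsim1.
\]
By Lemma~\ref{lem:flat}, some $Q_\eta$ has $\Def\gtrsim1$.

\emph{Many curved directions.}
Choose
\[
q=\lceil2p/s\rceil,\qquad
l=\Bigl\lceil\frac{4\log(1/\sigma)}{\log(ep/s)}\Bigr\rceil,\qquad
k=\Bigl\lfloor\frac s{9l}\Bigr\rfloor.
\]
Then $q\le3p/s$ and $\log q\ge\frac12\log(ep/s)$, so $q^{-l}\le\sigma^2$.
Also $l\le5s/\kappa$, and $\kappa\ge45$ gives $k\ge\kappa/90$. The product
of $k$ copies of $Q_\eta$ is a polytope $Q'=\{x:Ax\le b\}$ in a space of
dimension at most $s/3$, described by at most $3qlk\le p$ inequalities. For
a suitable center $\mu'$ it has $\Def\gtrsim\kappa$.

\emph{Passing to a cone.}
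For $\omega>0$ let $\K_\omega=\{(x,t):Ax\le tb/\omega\}$. As
$\omega\to\infty$, the translates
\[
\K_\omega-(0,\omega)=\{(x,t):Ax\le(1+t/\omega)b\}
\]
converge to $Q'\times\R$. Indeed, all their limit points lie in
$Q'\times\R$, and each $(x,t)\in Q'\times\R$ is the limit of the points
$((1+t/\omega)x,t)$. The projections onto these sets therefore converge
pointwise, and dominated convergence gives
$\Def(\K_\omega,(\mu',\omega),\sigma)\to\Def(Q',\mu',\sigma)$.

Fix a large $\omega$, and let $\C$ be the polar cone of $\K_\omega$. It is
generated by the at most $p$ rows of $[A,-b/\omega]$. Moreau's
decomposition gives $\Pi_\C=I-\Pi_{\K_\omega}$, so the two reflections
differ only in sign, and $\C$ also has $\Def\gtrsim\kappa$. After embedding
in $\R^s$ and adding zero columns, $\C=\{X\beta:\beta\in\R^p_+\}$ with
$X\in\R^{s\times p}$. Finally, $\Gap\ge\Def-s\sigma^2/2$ by
\eqref{eq:gapdef}. Since $\kappa\ge s/\log(1/\sigma)$ for
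$\sigma\le\sigma_0$, we obtain $\Gap\gtrsim\kappa$ when $\sigma_0$ is small
enough.
\end{proof}

\end{document}
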